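\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title[Multitaper windows away from the band edges]{Multitaper windows away from the band edges: the sharp approximation rate and a threshold at $K=NW$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abreu and Romero proved that the spectral window of Thomson's estimator, built from $K=\lfloor 2NW\rfloor$ Slepian tapers of length $N$, lies within $L^1$ distance $O(\log N/K)$ of the ideal band-pass kernel for $[-W,W]$. We determine how close the window of \emph{any} $K$ equally weighted orthonormal tapers can come to that kernel, when the relative error is measured uniformly at distance at least $\delta$ from the band edges. Assume that $W\le 1/4$ and $1/N\ll\delta\ll W$. For $K=\lfloor 2NW\rfloor$ the smallest error has order $1/(N\delta)$. If $K/(2NW)\to\kappa\in(0,1)$, it equals $\exp(-(2\pi\gamma(\kappa)+o(1))N\delta)$, with an explicit $\gamma$. For $\kappa\le1/2$ we have $\gamma=1$, the best exponent for arbitrary trigonometric polynomials of the same degree. For $\kappa>1/2$ the exponent is given by elliptic integrals and decreases strictly to zero. On the exponential scale, therefore, variance reduction starts to cost accuracy at exactly half of Thomson's number of tapers.
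\end{abstract}

\maketitle

\section{Introduction}

Let $I=[-1/2,1/2]$, and let $x(0),\dots,x(N-1)$ be observations of a real, centered, stationary Gaussian process with spectrum $S$. Every orthonormal family of \emph{tapers} $v^{(0)},\dots,v^{(K-1)}\in\C^N$ defines a \emph{multitaper estimator}
\begin{equation}\label{eq_est}
\widehat S(\xi)=\frac1K\sum_{k=0}^{K-1}\abs{\sum_{t=0}^{N-1}x(t)v^{(k)}_te^{-2\pi i\xi t}}^2 .
\end{equation}
Orthonormality alone bounds its variance by $2\norm{S}_\infty^2/K$. Its bias depends on the tapers through the \emph{spectral window} $\rho/K$:
\begin{equation}\label{eq_window}
\mathbb{E}\{\widehat S\}=S*\frac1K\rho,\qquad
\rho=\sum_{k=0}^{K-1}\abs{U_k}^2,\qquad
U_k(\xi)=\sum_{t=0}^{N-1}\overline{v^{(k)}_t}\,e^{2\pi i\xi t}.
\end{equation}
Given a bandwidth $W$, Thomson \cite{Thomson} took as tapers the first $K=\lfloor 2NW\rfloor$ discrete prolate spheroidal sequences \cite{Slepian}. He observed that their window resembles the ideal band-pass kernel. Abreu and Romero \cite{AR1} proved this, in the form
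\begin{equation}\label{eq_AR}
\norm{\frac1K\rho-\frac1{2W}\one_{[-W,W]}}_{L^1(I)}\lesssim\frac{\log N}{K},
\end{equation}
and deduced a quantitative bias-variance trade-off. In \cite[Section 6]{AR2} they asked for a version of \eqref{eq_AR} in the uniform norm.

Later work has mostly concerned the Slepian tapers. And\'en and Romero \cite{AnRo} extended \eqref{eq_AR} to general acquisition domains. Karnik, Romberg and Davenport \cite{KRD} showed that discarding $O(\log(NW)\log(1/\varepsilon))$ tapers brings the energy outside the band below $\varepsilon$. Wu \cite{Wu} obtained pointwise bounds for the Slepian functions that remain valid up to the band edge. Among other families, the tapers of Riedel and Sidorenko \cite{RS} minimize the second moment of the window. These results leave open how flat inside the band, and at the same time how small outside it, a window can be for a given $K$.

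That is the question answered here. Since the ideal kernel is discontinuous, a uniform estimate has to omit a \emph{transition zone} around $\pm W$. We define
\begin{equation}\label{eq_err}
\Err=\Err(N,W,K,\delta):=\min_{\text{tapers}}\ \max_{\substack{\xi\in I\\ \abs{\abs{\xi}-W}\ge\delta}}
\abs{\frac{2W}{K}\rho(\xi)-\one_{[-W,W]}(\xi)},
\end{equation}
where the minimum runs over all orthonormal families of $K$ vectors in $\C^N$.

If $2W\rho/K$ is replaced by an arbitrary trigonometric polynomial of degree less than $N$, then \eqref{eq_err} becomes the classical problem of designing an equiripple filter \cite{Kaiser,ShSt}. The model for one band edge was solved by Eremenko and Yuditskii \cite[Theorem 2]{EY}: the best uniform approximation of the sign function on $\abs{x}\ge A$ by entire functions of exponential type $1$ has error asymptotic to $\sqrt{2/(\pi A)}\,e^{-A}$. In our units $A=2\pi N\delta$. The main result describes what happens to this exponent when the polynomial must be the window of many orthonormal tapers.

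For $0<b<1$ consider the elliptic integrals
\begin{equation}\label{eq_param}
\kappa_b:=\frac12+\frac b\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{\cos^2\theta+b^2\sin^2\theta}},
\qquad
\gamma_b:=\int_b^1\sqrt{\frac{t^2-b^2}{1-t^2}}\,dt .
\end{equation}
As $b$ goes from $0$ to $1$, $\kappa_b$ increases from $1/2$ to $1$ and $\gamma_b$ decreases from $1$ to $0$ (Lemma \ref{lem_u}). We set
\[
\gamma(\kappa):=1\quad(0<\kappa\le 1/2),\qquad\qquad \gamma(\kappa_b):=\gamma_b\quad(0<b<1).
\]

\begin{theorem}[Sharp uniform rate]\label{th_main}
Let $0<\kappa<1$. Along every sequence of parameters such that
\begin{equation}\label{eq_regime}
0<W\le\frac14,\qquad N\delta\to\infty,\qquad \frac{\delta}{W}\to0,\qquad \frac{K}{2NW}\to\kappa,
\end{equation}
we have
\begin{equation}\label{eq_main}
\Err(N,W,K,\delta)=\exp\big(-(2\pi\gamma(\kappa)+o(1))\,N\delta\big).
\end{equation}
This rate is attained by real tapers. Moreover, any trigonometric polynomial of degree less than $N$, used in place of $2W\rho/K$, has error at least $\exp(-(2\pi+o(1))N\delta)$.
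\end{theorem}

Thus $NW$ orthonormal tapers can match the exponent of the best filter, and $(1+\varepsilon)NW$ cannot. Beyond the threshold the loss is gradual: $\gamma(0.75)\approx0.86$, $\gamma(0.9)\approx0.49$, and $\gamma(\kappa)\sim2\pi(1-\kappa)$ as $\kappa\to1$. For Thomson's number of tapers the exponential decay is lost, whatever the tapers are.

\begin{theorem}[The critical number of tapers]\label{th_crit}
Let $0<W\le1/4$, $1/N\le\delta\le W/1000$ and $K=\lfloor 2NW\rfloor$. Then
\[
\frac1{4000\,N\delta}\le\Err(N,W,K,\delta)\le\frac1{2N\delta}.
\]
If $2NW$ is an integer, the Slepian tapers have error at most $1/(N\delta)$, and so are optimal up to a constant factor.
\end{theorem}

The threshold has the following informal explanation. The proof of \eqref{eq_AR} uses the ceiling $\rho\le N$. If $\rho$ varies slowly near $\xi$ and is exponentially small not far from $\xi$, the ceiling drops to about
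\begin{equation}\label{eq_ceiling}
N-\Lambda\log\rho(\xi),
\end{equation}
where $\Lambda$ multiplies the $j$-th Fourier coefficient by $\abs{j}$. For a window with the exponent of the best filter, \eqref{eq_ceiling} is about $N/2$ at the band edge. The height that $\rho$ must reach there is $K/(2W)\approx\kappa N$.

The proof makes this precise in both directions. The lower bound rescales the tapers near a suitable point of the transition zone, a device familiar from the study of reproducing kernels \cite{Lubinsky}. The construction starts from a window designed by discretizing a logarithmic potential, as in weighted approximation \cite{Totik}. Its main step (Lemma \ref{lem_spread}) shows that the ceiling \eqref{eq_ceiling} can be approached by averaging over \emph{random spectral factors} of the window, combined with time shifts like those in Welch's method \cite{Welch}. Neither operation changes the window, so exponentially small errors are preserved.

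\section{Proof of the main results}

Throughout, $B:=[-W,W]+\mathbb{Z}$. Limits are taken along the given sequence of parameters, and estimates are asserted for all sufficiently late terms. The letter $C$, and the constant implicit in $\lesssim$, may depend on auxiliary quantities that have been fixed, but not on $N,W,K,\delta$ or on the large parameter $n$.

\subsection{Trigonometric polynomials and Toeplitz operators}

Let $\PN\subseteq L^2(I)$ be the span of $e^{2\pi it\xi}$, $0\le t\le N-1$. By \eqref{eq_window}, orthonormal tapers correspond to orthonormal elements of $\PN$. The reproducing kernel of $\PN$ has modulus $\abs{\mathbf D_N(\xi-\zeta)}$, where $\mathbf D_N(x)=\sin(\pi Nx)/\sin(\pi x)$. In particular $0\le\rho\le N$.

For a bounded real function $f$, the Toeplitz operator $T_f$ on $\PN$ is defined by $\langle T_fU,U\rangle=\int_If\abs{U}^2$. Given a self-adjoint operator $A$ on $\PN$, we write $\rho_A$ for the diagonal of its integral kernel. Then
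\[
\trace(AT_f)=\int_I\rho_Af ,
\]
and the functions $\rho$ in \eqref{eq_window} are the $\rho_P$ with $P$ an orthogonal projection of rank $K$.

On smooth $1$-periodic functions, the multiplier $\Lambda$ is given by
\begin{equation}\label{eq_Lambda}
\Lambda f(\xi)=\frac1{2\pi^2}\int_0^\infty\frac{2f(\xi)-f(\xi+y)-f(\xi-y)}{y^2}\,dy,
\end{equation}
as one checks on exponentials. The following lemma is the core of the construction. All the lemmas of this section are proved in the Appendix.

\begin{lemma}\label{lem_spread}
Fix $0<\varepsilon<1/2$ and $\lambda>0$. Let $N\to\infty$ and $m:=\lfloor(1-\varepsilon)N\rfloor$. Let $p=p_N$ be trigonometric polynomials of degree at most $m$ with
\[
0<p\le1,\qquad p(1/2)\to0,\qquad\norm{p'}_\infty=o(N).
\]
Suppose that for each fixed $\eta>0$, uniformly on $\{p\ge\eta\}$,
\begin{equation}\label{eq_hyp}
m-\Lambda\log p(\xi)\ge(\lambda-o(1))\,Np(\xi).
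\end{equation}
Then there are operators $A\ge0$ on $\PN$ with $\rho_A=p$ and $\limsup N\norm{A}\le1/\lambda$.
\end{lemma}

To pass from operators to equal weights we need an auxiliary rounding step, for which no novelty is claimed. Its short proof uses a finite version of an eigenvalue gap due to G\'erard and Kappeler \cite[Proposition 2.1]{GK}.

\begin{lemma}\label{lem_round}
Let $0\le A\le\Id$ be an operator on $\PN$ whose trace is an integer $K\ge1$, and suppose that $\rho_A$ is even. Then there are $K$ real orthonormal tapers with $\rho=\rho_A$.
\end{lemma}

\subsection{An extremal function}

Fix $0<b<1$. In the upper half-plane let
\[
\psi(z):=\sqrt{\frac{z^2-b^2}{z^2-1}},\qquad u(z):=2\pi\Im\int_0^z\psi(\zeta)\,d\zeta,
\]
where $\psi\to1$ at infinity. Extend $u$ to $\C$ by continuity and by $u(\bar z)=u(z)$. Put
\[
\Sigma_b:=[-b,b]\cup\{t\in\R:\abs{t}\ge1\},\qquad
\varphi(t):=\sqrt{\frac{t^2-b^2}{1-t^2}}\quad(b\le t<1),
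\]
and
\begin{equation}\label{eq_sigma}
\sigma(x):=1+\frac1{2\pi^2}\int_{-\infty}^{-b}\frac{u(t)}{(t-x)^2}\,dt,\qquad x\ge-b.
\end{equation}
Once the transition zone has been rescaled to $[-1,1]$, the function $N\sigma$ will play the role of the ceiling \eqref{eq_ceiling}.

\begin{lemma}\label{lem_u}
\textup{(a)} The function $u$ is harmonic off $\Sigma_b$, the difference $u(z)-2\pi\abs{\Im z}$ is bounded, and $\abs{u(z)-u(z')}\lesssim\abs{z-z'}^{1/2}$ for $\abs{z-z'}\le1$. On the real line,
\[
u(t)=\begin{cases}
0,&\abs{t}\le b,\\
-2\pi\int_b^{\abs{t}}\varphi,&b\le\abs{t}\le1,\\
-2\pi\gamma_b,&\abs{t}\ge1.
\end{cases}
\]
\textup{(b)} The function $\sigma$ is continuous and increasing, and
\[
\sigma(-b)=1-\kappa_b,\qquad\sigma(0)=\frac{1+b}2\ge\kappa_b^2,\qquad\sigma(b)=\kappa_b.
\]
\textup{(c)} The map $b\mapsto\kappa_b$ is an increasing homeomorphism of $(0,1)$ onto $(1/2,1)$, and $b\mapsto\gamma_b$ is a decreasing homeomorphism of $(0,1)$ onto itself. As $b\to1$, $\gamma_b\sim2\pi(1-\kappa_b)$.
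\end{lemma}

The next two lemmas say that $e^{nu}$ dominates the relevant entire functions of exponential type $2\pi n$, and that this bound is essentially attained.

\begin{lemma}\label{lem_PL}
Let $\Sigma\subseteq\R$ be a closed set containing $\{\abs{t}\ge1\}$. Let $v$ be continuous on $\C$ and harmonic off $\Sigma$, with $v(z)\ge2\pi\abs{\Im z}-C$. Let $n,R\to\infty$, and let $F$ be entire functions of exponential type at most $2\pi n$ such that
\[
\abs{F}\le1\ \text{ on }\R,\qquad\abs{F}\le e^{nv}\ \text{ on }\Sigma\cap[-R,R].
\]
Then $\abs{F}\le e^{n(v+o(1))}$ uniformly on compact subsets of $\C$.
\end{lemma}

\begin{lemma}\label{lem_dens}
Fix $a\in(-b,b)$. For all large real $n$ there is a probability density $g_{n,a}$ on $\R$ whose Fourier transform $\int g_{n,a}(x)e^{-2\pi ixy}dx$ vanishes for $\abs{y}>n+n^{3/4}$, and such that
\begin{equation}\label{eq_dens}
e^{nu(x)}(2+\abs{x})^{-Cn^{3/4}}\le g_{n,a}(x)\le\frac{e^{nu(x)+C\sqrt n}}{1+x^2},\qquad x\in\R.
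\end{equation}
Moreover, $g_{n,-a}(x)=g_{n,a}(-x)$, and $g_{n,a}$ converges weakly to the unit mass at $a$ as $n\to\infty$.
\end{lemma}

\subsection{Proof of Theorem \ref{th_main}: the lower bound}

Suppose that $\Err\le e^{-cN\delta}$ along a subsequence, where $c>0$. It suffices to show that $c'\le2\pi\gamma(\kappa)$ for every $c'\in(0,c)$.

Fix $h\in(0,1)$ such that $1/h$ is an integer and $c(1-h)>c'$. Put
\[
\delta':=\frac{\delta}{1-h},\qquad n:=N\delta',\qquad R:=\frac W{\delta'} .
\]
Then $n,R\to\infty$ and $\Err=o(e^{-c'n})$. Take tapers that attain the minimum in \eqref{eq_err}, and let
\[
w:=\frac{2W}K\rho,\qquad d(\xi):=w(\xi+h\delta')-w(\xi-h\delta').
\]
We have $\abs{d}\le2\Err$ at all points whose distance to $\pm W+\mathbb Z$ is at least $\delta'$. Since $W\le1/4$, these include the points $\pm W+\delta't$ with $1\le\abs{t}\le R$.

\medskip
\textbf{Step 1. The exponent of arbitrary polynomials.}
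The difference $w(-W+\delta')-w(-W-\delta')$ tends to $1$ and is a sum of $1/h$ values of $d$. Hence $\norm{d}_\infty\ge h/2$, and the maximum of $\abs d$ is attained within $\delta'$ of an edge $\xi_*\in\{-W,W\}$. The function $F(z):=d(\xi_*+\delta'z)/\norm{d}_\infty$ satisfies the hypotheses of Lemma \ref{lem_PL} with
\[
\Sigma=\{\abs{t}\ge1\},\qquad v(z)=2\pi\Re\sqrt{1-z^2}-c'.
\]
Therefore $1=\max_{[-1,1]}\abs{F}\le e^{n(2\pi-c'+o(1))}$, and so $c'\le2\pi$.

This settles the lower bound for $\kappa\le1/2$. We used only that $w$ has degree less than $N$, so it also proves the last assertion of the theorem.

\medskip
\textbf{Step 2. The window inside the transition zone.}
Let $\kappa>1/2$, and let $b\in(0,1)$ be any number with $2\pi\gamma_b<c'$. Put
\[
f(z):=\frac1N\rho(-W+\delta'z),\qquad F(z):=f(z+h)-f(z-h).
\]
On the real line $0\le f\le1$, so $\abs{F}\le1$. For $1\le\abs{t}\le R$ we have $\abs{F(t)}\le2\Err\le e^{nu(t)}$. Lemma \ref{lem_PL}, with $v=u$ and $\Sigma=\Sigma_b$, gives $\abs{F}\le e^{n(u+o(1))}$ on compact sets. Now write
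\[
f(t)=f(t-2)+\sum_{j=1}^{1/h}F\big(t-(2j-1)h\big).
\]
Fix $T>1$. For $-T\le t\le-b$ we have $f(t-2)\le\Err\le e^{nu(t)}$. Since $u$ is non-decreasing on the negative axis, it follows that
\begin{equation}\label{eq_small}
f(t)\le e^{n(u(t)+o(1))}\qquad\text{uniformly for }-T\le t\le-b.
\end{equation}
Next take $t=b+2$. Then $f(b+2)\to\kappa$, and all the arguments of $F$ lie in $[b+h,b+2]$, where $u<0$. Hence
\begin{equation}\label{eq_full}
f(b)\to\kappa .
\end{equation}

\medskip
\textbf{Step 3. Orthonormality.}
Let $\xi_0:=-W+\delta'b$ and
\[
U:=\rho(\xi_0)^{-1/2}\sum_{k=0}^{K-1}\overline{U_k(\xi_0)}\,U_k,\qquad
V_N(z):=N^{-1/2}e^{-\pi iz}\,U(\xi_0+z/N).
\]
Orthonormality gives $\norm{U}_{L^2(I)}=1$. The Cauchy-Schwarz inequality gives $\abs{U}^2\le\rho$, with equality at $\xi_0$. Thus $V_N$ has exponential type at most $\pi$, and
\[
\int_{-N/2}^{N/2}\abs{V_N}^2=1,\qquad\abs{V_N(0)}^2=f(b),\qquad
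\abs{V_N(s)}^2\le f\Big(b+\frac sn\Big)\le1\quad(s\in\R).
\]
In particular $\abs{V_N(z)}\le e^{\pi\abs{\Im z}}$, so a subsequence converges locally uniformly to an entire function $V$. By Fatou's lemma and \eqref{eq_full}, $\norm{V}_{L^2(\R)}\le1$ and $\abs{V(0)}^2=\kappa$.

For $y\ne0$, the Poisson inequality for bounded functions of exponential type \cite[Chapter 6]{Boas} reads
\[
\log\abs{V_N(x+iy)}^2\le2\pi\abs{y}+\frac{\abs{y}}\pi\int_\R\frac{\log\abs{V_N(s)}^2}{(s-x)^2+y^2}\,ds .
\]
The integrand is non-positive. We substitute $s=n(t-b)$, keep only the range $-T\le t\le-b$, and use \eqref{eq_small}:
\[
\log\abs{V_N(x+iy)}^2\le2\pi\abs{y}+\frac{\abs{y}}\pi\int_{-T}^{-b}\frac{u(t)+o(1)}{(t-b-x/n)^2+(y/n)^2}\,dt .
\]
Passing to the limit along the subsequence, and then letting $T\to\infty$, we get
\[
\abs{V(z)}\le e^{\pi\sigma(b)\abs{\Im z}} .
\]
By the Paley-Wiener theorem, the Fourier transform of $V$ is supported on an interval of length $\sigma(b)=\kappa_b$. Consequently
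\[
\kappa=\abs{V(0)}^2\le\kappa_b\norm{V}_{L^2(\R)}^2\le\kappa_b .
\]

We have shown that $2\pi\gamma_b<c'$ implies $\kappa\le\kappa_b$. If $c'>2\pi\gamma(\kappa)$, Lemma \ref{lem_u}(c) would provide $b$ with $2\pi\gamma_b<c'$ and $\kappa_b<\kappa$. Hence $c'\le2\pi\gamma(\kappa)$. \qed

\subsection{Proof of Theorem \ref{th_main}: the construction}\label{sec_constr}

Fix $b\in(0,1)$ with $\kappa_b>\kappa$, and fix $\kappa'\in(\kappa,\kappa_b)$. By Lemma \ref{lem_u}(b), all sufficiently small $\varepsilon,\tau>0$ satisfy $4\tau<\min\{b,1-b\}$ and
\begin{equation}\label{eq_slack}
(1-2\varepsilon)\kappa'>\kappa,\qquad\sigma(-\tau)\ge\kappa'\kappa_b,\qquad\sigma(b-3\tau)\ge\kappa'.
\end{equation}
Fix such numbers, and a smooth even probability density $\chi$ supported on $[-\tau,\tau]$. In this subsection,
\[
n:=(1-2\varepsilon)N\delta,\qquad m:=\lfloor(1-\varepsilon)N\rfloor,\qquad R:=W/\delta,\qquad a:=b-2\tau .
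\]

\medskip
\textbf{Step 1. The window.}
With the densities of Lemma \ref{lem_dens}, let
\[
g_0:=(1-\kappa_b)(g_{n,-a}+g_{n,a})+(2\kappa_b-1)g_{n,0},\qquad g:=g_0*\chi .
\]
Both are even probability densities, and $g_0$ satisfies \eqref{eq_dens}. Define
\begin{equation}\label{eq_p}
p(\xi):=\int_\R\one_B(\xi-\delta y)\,g(y)\,dy .
\end{equation}
This is an even trigonometric polynomial of degree at most $(n+n^{3/4})/\delta\le m$, with $0<p\le1$ and $\int_Ip=2W$. If $\xi\in I$ and $\abs{\abs{\xi}-W}\ge\delta$, then
\begin{equation}\label{eq_tail}
\abs{p(\xi)-\one_B(\xi)}\le\int_{\abs{y}\ge1}g\le\int_{\abs{y}\ge1-\tau}g_0\le e^{n(u(1-\tau)+o(1))}.
\end{equation}
In particular $p(1/2)\to0$. The function $f(t):=p(-W+\delta t)$ satisfies $\abs{f'}\le\norm{\chi'}_1$ and $\abs{f''}\le\norm{\chi''}_1$. Hence $\norm{p'}_\infty\lesssim1/\delta=o(N)$.

\medskip
\textbf{Step 2. The limiting profile.}
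The distribution function of $g$ converges uniformly to a continuous distribution function $G$, namely that of the three masses at $-a,0,a$ convolved with $\chi$. We have
\[
G=0\ \text{ for }x\le-b+\tau,\quad
G\le1-\kappa_b\ \text{ for }x\le-\tau,\quad
G\le\kappa_b\ \text{ for }x\le b-3\tau .
\]
Since $\sigma$ is increasing and $\sigma(-b)=1-\kappa_b$, \eqref{eq_slack} gives
\begin{equation}\label{eq_below}
\kappa'G(x)\le\sigma(x),\qquad x\ge-b .
\end{equation}
If $\xi=-W+\delta x\in[-1/2,0]$, then $\one_B(\xi-\delta y)=\one_{\{y\le x\}}$ for $\abs{y}<R$. So, uniformly for such $\xi$,
\begin{equation}\label{eq_profile}
p(\xi)=f(x)=G(x)+o(1).
\end{equation}

\medskip
\textbf{Step 3. Verification of \eqref{eq_hyp}.}
Fix $\eta>0$. By evenness and periodicity it is enough to consider points $\xi=-W+\delta x\in[-1/2,0]$ with $p(\xi)\ge\eta$. By \eqref{eq_profile}, they satisfy $-b<x\le R$.

We need a lower bound for $f$ on the whole line. We start from $f(t)\ge\int_{t-2R}^tg$. For $0\le t\le2R$, the interval of integration contains $[-1,0]$ or $[0,1]$, so $f(t)\ge1/4$. For $t\le0$, the evenness of $\chi$, the bound \eqref{eq_dens} and the H\"older continuity of $u$ give
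\[
f(t)\ge\int_{t-1}^tg\ge\frac12\int_{t-1/n}^tg_0\ge e^{nu(t)}(2+\abs{t})^{-Cn^{3/4}} .
\]
For $t\ge2R$ we use $f(t)=f(2R-t)$ and $u\ge-2\pi$, and note that $t\ge x+R$. Altogether, for all $t\in\R$,
\[
-\log f(t)\le-nu(t)\one_{\{t\le-b\}}+2\pi n\one_{\{t\ge x+R\}}+Cn^{3/4}\log(3+\abs{t-x}).
\]

Since $f(x)\ge\eta$ and $f',f''$ are bounded, there is $r>0$, depending only on $\eta$ and $\chi$, such that $\abs{(\log f)''}\le C$ on $[x-r,x+r]$. We rescale \eqref{eq_Lambda}, split the integral at $r$, and use $\log f(x)\le0$:
\begin{align*}
\delta\,\Lambda\log p(\xi)
&\le C+\frac1{2\pi^2}\int_{\abs{t-x}>r}\frac{-\log f(t)}{(t-x)^2}\,dt\\
&\le n(1-\sigma(x))+C\Big(\frac nR+n^{3/4}\Big).
\end{align*}
The last term is $o(n)$, and $m\ge n/\delta=(1-2\varepsilon)N$. With \eqref{eq_below} and \eqref{eq_profile}, this yields
\[
m-\Lambda\log p(\xi)\ge(1-2\varepsilon)N\sigma(x)-o(N)\ge(1-2\varepsilon)\kappa'Np(\xi)-o(N).
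\]
As $p(\xi)\ge\eta$, we obtain \eqref{eq_hyp} with $\lambda=(1-2\varepsilon)\kappa'>\kappa$.

\medskip
\textbf{Step 4. The tapers.}
Let $A$ be given by Lemma \ref{lem_spread}. The operator $\frac K{2W}A$ is non-negative, has trace $K$, and satisfies
\[
\limsup\norm{\frac K{2W}A}=\limsup\frac K{2NW}\,N\norm{A}\le\frac\kappa\lambda<1 .
\]
Lemma \ref{lem_round} provides $K$ real orthonormal tapers with $2W\rho/K=p$. By \eqref{eq_tail},
\[
\limsup\frac{\log\Err}{N\delta}\le(1-2\varepsilon)\,u(1-\tau),
\]
and this holds also when the minimum in \eqref{eq_err} is restricted to real tapers. As $\varepsilon,\tau\to0$, the right-hand side tends to $-2\pi\gamma_b$. Since $\sup\{\gamma_b:\kappa_b>\kappa\}=\gamma(\kappa)$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{th_crit}}

Let $P$ be a projection of rank $K$ such that $\rho=\rho_P$ attains the minimum in \eqref{eq_err}. Let $T_1,T_2$ be the Toeplitz operators of the indicator functions of
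\[
J_1:=[W-2\delta,W-\delta],\qquad J_2:=[W+\delta,W+2\delta].
\]
We write
\[
T_1^{1/2}T_2^{1/2}=T_1^{1/2}(\Id-P)T_2^{1/2}+T_1^{1/2}PT_2^{1/2}
\]
and take Hilbert-Schmidt norms. Since $0\le T_i\le\Id$,
\[
\trace(T_1T_2)\le2\,\trace\big(T_1(\Id-P)\big)+2\,\trace(T_2P)=2\int_{J_1}(N-\rho)+2\int_{J_2}\rho .
\]
On $J_1$ we have $N-\rho\le\frac1{2W}+N\Err$, and on $J_2$ we have $\rho\le N\Err$. So $\trace(T_1T_2)\le\delta/W+4N\delta\Err$.

On the other hand, the integral of $\sin^2(\pi Nx)$ over any interval of length $\delta$ is at least $\delta/2-1/(2\pi N)\ge\delta/3$. Hence
\[
\trace(T_1T_2)=\int_{J_1}\int_{J_2}\abs{\mathbf D_N(\xi-\zeta)}^2d\zeta\,d\xi\ge\frac{\delta^2/3}{(4\pi\delta)^2}>\frac1{500}.
\]
Since $\delta/W\le1/1000$, the lower bound follows.

For the upper bound, note that $T:=T_{\one_B}$ has trace $2NW$ and that $\rho_T=\one_B*\abs{\mathbf D_N}^2$. Outside the transition zone,
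\[
\abs{\frac1N\rho_T-\one_B}\le\int_{\delta\le\abs{x}\le1/2}\frac{dx}{4Nx^2}\le\frac1{2N\delta}.
\]
It remains to apply Lemma \ref{lem_round} to $\frac K{2NW}T$.

Finally, let $K=2NW$. The Slepian tapers correspond to the eigenfunctions of $T$ with the $K$ largest eigenvalues $\lambda_0\ge\dots\ge\lambda_{K-1}$. It is known that $\lambda_{K-1}\ge1/2\ge\lambda_K$ (see \cite{ZW} and \cite[Section 2.3]{KRD}). Therefore the Slepian window satisfies $0\le\rho\le2\rho_T$ and $0\le N-\rho\le2(N-\rho_T)$, and its error is at most $1/(N\delta)$. \qed

\section{Conclusion}

The error in \eqref{eq_err} has a direct statistical meaning. Regard $2W\widehat S(0)$ as an estimator of the band power $\int_{-W}^WS$. For real tapers, the maximum in \eqref{eq_err} is its worst-case bias over all spectra of total power $1$ that vanish on the transition zone. As for the variance, $\widehat S(\xi)$ is a quadratic form in the observations whose real symmetric matrix has Hilbert-Schmidt norm at most $K^{-1/2}$. The covariance matrix has norm at most $\norm{S}_\infty$, so
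\begin{equation}\label{eq_var}
\mathrm{Var}\big(\widehat S(\xi)\big)\le\frac{2\norm{S}_\infty^2}K .
\end{equation}

Theorems \ref{th_main} and \ref{th_crit} thus describe a bias-variance trade-off, valid for $W\le1/4$ and $1/N\ll\delta\ll W$. With Thomson's value of $K$, a worst-case bias $\varepsilon$ requires $N\delta$ of order $1/\varepsilon$. If the bound \eqref{eq_var} is allowed to grow by a fixed factor $1/\kappa>1$, the requirement becomes
\[
N\delta\sim\frac{\log(1/\varepsilon)}{2\pi\gamma(\kappa)} .
\]
A factor larger than $2$ brings no further gain at leading order.

The construction also bounds the pointwise bias. Fix $0<\gamma'<\gamma(\kappa)$. In the regime \eqref{eq_regime}, Section \ref{sec_constr} eventually gives tapers for which
\[
\mathbb E\{\widehat S(\xi)\}=\int_\R\frac1{2W}\int_{-W}^WS(\xi-\zeta-\delta y)\,d\zeta\,g(y)\,dy,
\]
where $g$ is an even probability density with mass at most $e^{-2\pi\gamma'N\delta}$ outside $[-1,1]$. Suppose that $S$ is bounded, and that on $[\xi-W-\delta,\xi+W+\delta]$ it is of class $C^2$ with $\abs{S''}\le M$. Taylor's formula then gives
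\begin{equation}\label{eq_bias}
\abs{\mathrm{Bias}\big(\widehat S(\xi)\big)}\le M\Big(\frac{W^2}6+\frac{\delta^2}2\Big)+\norm{S}_\infty e^{-2\pi\gamma'N\delta}.
\end{equation}
The first term is asymptotically the bound $MW^2/6$ for the ideal kernel. The second takes the place of the term $\norm{S}_\infty\log N/K$ in \cite{AR1}.

Three limitations should be kept in mind. Theorem \ref{th_main} identifies the exponent, but not the subexponential factor. The tapers are shown to exist, but are not given in closed form. The threshold at $K=NW$ concerns the equal weights in \eqref{eq_est}, and we make no such claim for arbitrary weights.

\section{Appendix}

\subsection{Random spectral factors: proof of Lemma \ref{lem_spread}}

Write $z=e^{2\pi i\xi}$. By the Fej\'er-Riesz theorem,
\[
p(\xi)=\abs{q(z)}^2,\qquad q(z)=c_0\prod_{j=1}^m(1-\bar a_jz),\qquad\abs{a_j}<1,
\]
where some of the $a_j$ may be zero. Choose smooth real functions $\phi_j$ on $I$ with $(z-a_j)/(1-\bar a_jz)=e^{2\pi i\phi_j(\xi)}$, and let $\Phi:=\sum_j\phi_j$. Then
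\[
\phi_j'(\xi)=\frac{1-\abs{a_j}^2}{\abs{z-a_j}^2}=1+2\Re\frac{\bar a_jz}{1-\bar a_jz}=1-\Lambda\log\abs{1-\bar a_jz}^2 ,
\]
and therefore
\begin{equation}\label{eq_Phi}
0<\Phi'=m-2\Re\frac{zq'(z)}{q(z)}=m-\Lambda\log p .
\end{equation}

\medskip
\textbf{Step 1. The operator.}
Let $s$ be uniformly distributed on $[0,1]$. Given $s$, let $\omega_1,\dots,\omega_m\in\{0,1\}$ be independent, each equal to $1$ with probability $s$. Let $L:=\lfloor\varepsilon N/2\rfloor$. Let $J$ be the sum of two independent uniform variables on $\{0,\dots,L-1\}$, independent of everything else. Put
\[
Q(\xi):=z^Jq(z)\prod_{j=1}^m\Big(\frac{z-a_j}{1-\bar a_jz}\Big)^{\omega_j}.
\]
This is a polynomial in $z$ of degree at most $m+2L-2<N$, and $\abs{Q}^2=p$. Hence $AU:=\mathbb E\{\langle U,Q\rangle Q\}$ defines a non-negative operator on $\PN$ with $\rho_A=p$.

We estimate $A$ as an integral operator on $L^2(I)$. Abbreviating $q(e^{2\pi i\xi})$ to $q_\xi$, its kernel is
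\[
q_\xi\,\overline{q_\zeta}\;k(\xi-\zeta)\,\Gamma(\xi,\zeta),
\]
where $k(x):=\mathbb E\,e^{2\pi iJx}$ and
\[
\Gamma(\xi,\zeta):=\int_0^1\prod_{j=1}^m\big(1-s+se^{i\alpha_j}\big)\,ds,\qquad
\alpha_j:=2\pi\big(\phi_j(\xi)-\phi_j(\zeta)\big).
\]
We have $\abs{\Gamma}\le1$ and $\abs{k}=\abs{\mathbf D_L}^2/L^2$. Fix $\eta>0$ and $R>0$. Then
\begin{equation}\label{eq_k}
\int_I\abs{k}=\frac1L,\qquad\int_{R/N\le\abs{x}\le1/2}\abs{k}\le\frac N{2L^2R}.
\end{equation}
Let $\Omega:=\{\xi\in I:p(\xi)\ge\eta\}$. Outside $\Omega\times\Omega$ the kernel is bounded by $\sqrt\eta\,\abs{k(\xi-\zeta)}$. By Schur's test, this part of the operator has norm at most $\sqrt\eta/L$.

\medskip
\textbf{Step 2. No single zero matters.}
We claim that, uniformly on $\{p\ge\eta/2\}$,
\begin{equation}\label{eq_zeros}
\Phi'=O(N),\qquad\max_j\phi_j'=o(N).
\end{equation}
Bernstein's inequality gives $\abs{q'}\le m$ on the unit circle, so the first bound follows from \eqref{eq_Phi}.

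For the second, regard $p$ as an entire function. It satisfies $\abs{p'(w)}\le\norm{p'}_\infty e^{2\pi N\abs{\Im w}}$, and $\norm{p'}_\infty=o(N)$. Hence, for each fixed $R'$, we have $\abs{p(w)-p(\xi)}=o(1)$ on the disk $\abs{w-\xi}\le R'/N$. If $p(\xi)\ge\eta/2$, this disk eventually contains no zero of $p$. But $p(w)=0$ whenever $e^{2\pi iw}=a_j$. It follows that $N\min_j\abs{z-a_j}\to\infty$ uniformly, and it remains to note that $\phi_j'\le2/\abs{z-a_j}$.

\medskip
\textbf{Step 3. Replacing the kernel.}
On $\Omega\times\Omega$ we compare $\Gamma$ with
\[
\Gamma_0(\xi,\zeta):=\int_0^1\prod_{j=1}^me^{is\alpha_j}\,ds=\int_0^1e^{2\pi is(\Phi(\xi)-\Phi(\zeta))}\,ds .
\]
Since $p(\pm1/2)\to0$ and $\norm{p'}_\infty=o(N)$, the set $\Omega$ is eventually at distance more than $R/N$ from $\pm1/2$. So if $\xi,\zeta\in\Omega$ are within $R/N$ of each other modulo $1$, then $\abs{\xi-\zeta}\le R/N$, and $p\ge\eta/2$ between them. For such pairs \eqref{eq_zeros} gives $\sum_j\abs{\alpha_j}=O(1)$ and $\max_j\abs{\alpha_j}=o(1)$.

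The numbers $1-s+se^{i\alpha}$ and $e^{is\alpha}$ lie in the closed unit disk and differ by at most $\alpha^2$. Thus, uniformly over these pairs,
\[
\abs{\Gamma-\Gamma_0}\le\sum_j\alpha_j^2=o(1).
\]
For the remaining pairs we use $\abs{\Gamma-\Gamma_0}\le2$. By \eqref{eq_k} and Schur's test, replacing $\Gamma$ with $\Gamma_0$ on $\Omega\times\Omega$ changes the operator by at most $o(1)/L+N/(L^2R)$ in norm.

\medskip
\textbf{Step 4. The main term.}
Let $A_0$ be the operator on $L^2(\Omega)$ with kernel $q_\xi\overline{q_\zeta}\,k(\xi-\zeta)\Gamma_0(\xi,\zeta)$. Then
\[
\langle A_0U,U\rangle=\mathbb E\int_0^1\abs{\int_\Omega\overline{U(\xi)}\,q_\xi\,e^{2\pi iJ\xi}\,e^{2\pi is\Phi(\xi)}\,d\xi}^2ds .
\]
We extend the integral in $s$ to $\R$, substitute $y=\Phi(\xi)$, and apply Plancherel's theorem. With \eqref{eq_Phi} and \eqref{eq_hyp}, this gives
\[
0\le\langle A_0U,U\rangle\le\int_\Omega\abs{U}^2\frac p{\Phi'}\le\frac{1+o(1)}{\lambda N}\norm{U}^2 .
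\]
Adding the three contributions, we find
\[
\limsup N\norm{A}\le\frac1\lambda+\frac{2\sqrt\eta}\varepsilon+\frac4{\varepsilon^2R}.
\]
The operator $A$ does not depend on $\eta$ or $R$, so we may let $\eta\to0$ and $R\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem_round}}

Let $X$ be the space of real even trigonometric polynomials of degree less than $N$, with the norm of $L^2(I)$. In the basis of exponentials let $Z:=\mathrm{diag}(0,1,\dots,N-1)$. For $f\in X$, the matrix $H_f:=T_f+Z$ is real and symmetric.

Let $H'$ and $H''$ be its leading and trailing principal submatrices of size $N-1$. Then $H''=H'+\Id$. With eigenvalues in non-increasing order, Cauchy's interlacing theorem gives
\[
\lambda_k(H_f)\ge\lambda_k(H'')=\lambda_k(H')+1\ge\lambda_{k+1}(H_f)+1 .
\]
So the spectrum of $H_f$ is simple, and the real projection $P_f$ onto its top $K$ eigenvectors depends smoothly on $f$. The function
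\[
\mathcal F(f):=\trace(P_fH_f)-\int_I\rho_Af
\]
has gradient $\rho_{P_f}-\rho_A\in X$. Since $0\le A\le\Id$ and $\trace A=K$, we have $\trace(P_fH_f)\ge\trace(AH_f)$. Hence $\mathcal F\ge\trace(AZ)\ge0$.

For $\epsilon>0$, let $f$ minimize $\mathcal F(f)+\epsilon\norm{f}^2$ on $X$. Then $\epsilon\norm{f}^2\le\mathcal F(0)$, and
\[
\norm{\rho_{P_f}-\rho_A}=2\epsilon\norm{f}\le2\sqrt{\epsilon\mathcal F(0)} .
\]
The real orthogonal projections of rank $K$ form a compact set. Letting $\epsilon\to0$, we obtain one with $\rho_P=\rho_A$. Any real orthonormal basis of its range provides the tapers. \qed

\subsection{Proof of Lemma \ref{lem_u}}

(a) The boundary values of $\psi$ are positive in the interior of $\Sigma_b$. They equal $-i\varphi(t)$ on $(b,1)$ and $i\varphi(-t)$ on $(-1,-b)$. This gives the values of $u$ on $\R$. On the two gaps, $\partial_yu=2\pi\Re\psi$ vanishes, so the even extension is harmonic across them. The other two assertions follow from $\psi(z)=1+O(\abs{z}^{-2})$ at infinity and from $\abs{\psi(z)}\lesssim1+\abs{z-1}^{-1/2}+\abs{z+1}^{-1/2}$.

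(b) Integration by parts in \eqref{eq_sigma} gives
\begin{equation}\label{eq_sigma2}
\sigma(x)=1-\frac1\pi\int_b^1\frac{\varphi(t)}{t+x}\,dt,
\end{equation}
which is continuous and increasing on $[-b,\infty)$. The substitution $t^2=\cos^2\theta+b^2\sin^2\theta$, $0\le\theta\le\pi/2$, turns the measure $\varphi(t)\,dt$ into $(t^2-b^2)\,d\theta/t$. Since $\int_0^{\pi/2}t^{-2}d\theta=\pi/(2b)$, we get
\[
\sigma(\pm b)=\frac12\pm\frac b\pi\int_0^{\pi/2}\frac{d\theta}t,\qquad
\sigma(0)=\frac12+\frac{b^2}\pi\int_0^{\pi/2}\frac{d\theta}{t^2}=\frac{1+b}2 .
\]
By the Cauchy-Schwarz inequality, $\int_0^{\pi/2}t^{-1}d\theta\le\pi/(2\sqrt b)$. Thus $\kappa_b\le(1+\sqrt b)/2$, and $\kappa_b^2\le(1+b)/2$.

(c) In the same variables,
\[
\kappa_b=\frac12+\frac1\pi\int_0^{\pi/2}\frac bt\,d\theta,\qquad
\gamma_b=\int_0^{\pi/2}\frac{(1-b^2)\cos^2\theta}{t}\,d\theta .
\]
For each $\theta\in(0,\pi/2)$, as $b$ goes from $0$ to $1$, the first integrand increases strictly from $0$ to $1$ and the second decreases strictly from $\cos\theta$ to $0$. Continuity and the limiting values follow by dominated convergence. The last assertion follows from \eqref{eq_sigma2} at $x=b$, because $t+b\to2$ uniformly on $[b,1]$. \qed

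\subsection{Proof of Lemma \ref{lem_PL}}

The function $v_0(z):=\Re(1-z^2)^{1/4}$, with the principal branch, is harmonic off $\{t\in\R:\abs{t}\ge1\}$. It extends continuously to $\C$, and $v_0(z)\ge\abs{1-z^2}^{1/4}/\sqrt2$. Fix $\epsilon>0$. The function
\[
\frac1n\log\abs{F}-v-\epsilon v_0
\]
is upper semicontinuous, subharmonic off $\Sigma$, and non-positive on $\Sigma\cap[-R,R]$. Since $\abs{F(z)}\le e^{2\pi n\abs{\Im z}}$, it is at most $C-\epsilon v_0$, which is negative on $\abs{z}=R$ for large $R$. By the maximum principle it is non-positive on $\abs{z}\le R$. As $\epsilon$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem_dens}}

\textbf{Step 1. The function $u$ as a potential.}
Let $\mu:=\Re\psi$ on $\R$. This function is even and non-negative. The function $\psi-1$ is $O(\abs{z}^{-2})$ at infinity and has only inverse square root singularities, so Schwarz's formula applies to it. For $\Im z>0$ we have $\int_0^\infty2z(t^2-z^2)^{-1}dt=\pi i$, and therefore
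\[
\psi(z)=\frac1{\pi i}\int_0^\infty\frac{2z}{t^2-z^2}\,\mu(t)\,dt .
\]
Integration in $z$ gives
\[
u(z)=2\int_0^\infty\log\abs{1-\frac{z^2}{t^2}}\,\mu(t)\,dt .
\]

\medskip
\textbf{Step 2. Discretization.}
Let $M(t):=\int_0^t\mu$. Then $M(t)\le t$ on $[0,1]$, and $M(t)\sim t$ at infinity. For $j\ge1$ let $t_j$ be the least solution of $nM(t)=j$, and put
\[
\Pi(z):=\prod_{j\ge1}\Big(1-\frac{z^2}{t_j^2}\Big),\qquad r(t):=nM(t)-\lfloor nM(t)\rfloor .
\]
We have $0\le r(t)\le\min\{1,nt\}$. For non-real $z$, integration by parts gives
\[
\log\abs{\Pi(z)}-\frac n2u(z)=\int_0^\infty r(t)\,\Re\Big(\frac1{t-z}+\frac1{t+z}-\frac2t\Big)\,dt .
\]
For $t\le2(2+\abs{z})$ we estimate the three terms separately. For larger $t$ their sum is $O(\abs{z}^2/t^3)$. Thus
\begin{equation}\label{eq_Pi}
\abs{\log\abs{\Pi(z)}-\frac n2u(z)}\lesssim\log\big(n(2+\abs{z})\big),\qquad\abs{\Im z}\ge\frac1n .
\end{equation}
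Since $\abs{\Pi(z)}\le\Pi(i\abs{z})$, it follows that $\Pi$ has exponential type at most $\pi n$.

The function $H(z):=\Pi(z+i/n)\Pi(z-i/n)$ is even, positive on $\R$, and of type at most $2\pi n$. By \eqref{eq_Pi} and the H\"older continuity of $u$,
\begin{equation}\label{eq_H}
\abs{\log H(x)-nu(x)}\lesssim\sqrt n+\log(2+\abs{x}),\qquad x\in\R .
\end{equation}

\medskip
\textbf{Step 3. Localization.}
Let
\[
s(x):=\frac{6(x-\sin x)}{x^3}=3\int_0^1(1-y)^2\cos(xy)\,dy .
\]
This is an even entire function of type $1$ with $s(0)=1$. On $\R\setminus\{0\}$ it satisfies $0<s<1$, and it is comparable to $(1+x^2)^{-1}$. Let $\ell:=\lceil n^{3/4}\rceil$ and $\widetilde g(x):=H(x)s(x-a)^\ell$. By \eqref{eq_H}, there is $\ell_0$, independent of $n$, such that
\[
e^{nu(x)}(2+\abs{x})^{-Cn^{3/4}}\le\widetilde g(x)\le\frac{e^{nu(x)+C\sqrt n}}{1+x^2}\,s(x-a)^{\ell-\ell_0}.
\]
For large $n$ and $\abs{x-a}\le1/n$ we have $u(x)=0$ and $s(x-a)^\ell\ge1/2$, so $\widetilde g(x)\ge e^{-C\sqrt n}$ by \eqref{eq_H}. Since $u\le0$ on $\R$, we conclude that $\abs{\log\int\widetilde g}\lesssim\sqrt n$.

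Hence $g_{n,a}:=\widetilde g/\int\widetilde g$ satisfies \eqref{eq_dens}. For fixed $\epsilon>0$, its mass outside $[a-\epsilon,a+\epsilon]$ is at most
\[
e^{C\sqrt n}\Big(\sup_{\abs{x}\ge\epsilon}s(x)\Big)^{\ell-\ell_0},
\]
which tends to zero. Its exponential type is at most $2\pi n+\ell\le2\pi(n+n^{3/4})$, so the Paley-Wiener theorem gives the support of its Fourier transform. The symmetry holds because $H$ and $s$ are even. \qed

\end{document}
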